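# A Short Convergence Proof for a Corrected Inertial Popov Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman et al. (*Symmetry* 2020, 12, 523) state a weak convergence theorem for an inertial subgradient extragradient method of Popov type. We show that the theorem is false as printed. Its proof uses two properties that the algorithm does not guarantee: the stepsizes stay bounded away from zero, and the auxiliary half-spaces contain the feasible set. Assuming these two properties, we give a short proof under the original hypotheses on the bifunction and over the whole original parameter range. The proof uses one inequality and one decreasing quantity, and it does not depend on a stepsize formula. Both properties are easy to enforce, and explicit examples show that neither can be omitted.

**Keywords:** equilibrium problem; pseudomonotone bifunction; Popov's method; inertial method; weak convergence; counterexample

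## 1. Introduction

Throughout, $\mathbb E$ is a real Hilbert space and $C\subset\mathbb E$ is nonempty, closed and convex. A bifunction $f:\mathbb E\times\mathbb E\to\mathbb R$ defines the *equilibrium problem*

$$\text{find } p\in C \text{ with } f(p,y)\ge 0 \text{ for every } y\in C. \tag{1}$$

Its solution set is denoted by $EP(f,C)$. Convex minimization, variational inequalities and Nash equilibria all fit this format [1].

Popov [2] found a variant of the extragradient method [3] that needs one new operator value per iteration. Censor, Gibali and Reich [4] replaced one projection onto $C$ by a projection onto a half-space, and Malitsky and Semenov [5] combined the two ideas. Versions for problem (1) are due to Lyashko and Semenov [6] and to Liu and Kong [7]. Rehman, Kumam, Argyros, Alreshidi, Kumam and Jirakitpuwapat [8] added inertia in the manner of Alvarez and Attouch [9], together with a stepsize rule based on Dadashi, Iyiola and Shehu [10]. Related inertial Popov methods with other stepsize rules appear in [11,12].

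Our aim is a simpler proof of the main result of [8], its Theorem 1. **That theorem cannot be proved as printed.** Its stepsizes can decay geometrically, and the iterates can then stall away from the solution, even for $f(x,y)=x(y-x)$ on the real line (Example 1). We therefore prove the statement that the argument in [8] actually addresses. That argument uses a positive lower bound on the stepsizes and the inclusion of $C$ in each half-space. We make these two conditions explicit and add no others. We know of no earlier correction or simplification of this theorem.

The proof is shorter than the one in [8] for three reasons.

1. We add the inequalities for the two steps with the constant weights $1$ and $\mu$, where $\mu$ is the scaling factor in the half-space step. The stepsize rule and its supporting lemmas then drop out. The resulting inequality gives both the descent estimate and the optimality of cluster points.
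2. The decrease of a single energy controls both residuals of the method. This replaces the two successive summation arguments in [8].
3. The limit of the distance to a solution is read off from that energy. The sequence lemma of [9], used in [8] and in later work such as [13], is not needed.

The tools themselves are known. Cancelling the bifunction values through the Lipschitz-type condition is the usual fixed-step argument [6,7]. Our energy is a reweighting of the one in [8], whose form goes back to [9]. The device in item 3 is used, for another algorithm with constant inertia, by Nwakpa et al. [14, proof of Theorem 3.8].

Section 2 lists the standard facts we use. Section 3 contains the algorithm and the convergence proof. Section 4 treats variational inequalities, and Section 5 shows why the corrections are needed.

## 2. Preliminaries

We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. The normal cone of a convex set $K$ at $x\in K$ is $N_K(x)=\{z:\langle z,y-x\rangle\le0\ \ \forall y\in K\}$. Convexity of $\|\cdot\|^2$ gives

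$$\Big\|\sum_i t_ix_i\Big\|^2\le\Big(\sum_i t_i\Big)\sum_i t_i\|x_i\|^2\qquad(t_i\ge0). \tag{2}$$

We also use two textbook results: the optimality condition for a proximal step and Opial's lemma.

**Lemma 1** ([15])**.** *Let $K\subset\mathbb E$ be nonempty, closed and convex, let $h:\mathbb E\to\mathbb R$ be convex and everywhere subdifferentiable, and let $w\in\mathbb E$. Then $h+\frac12\|w-\cdot\|^2$ has a unique minimizer $x$ on $K$, characterized by $w-x\in\partial h(x)+N_K(x)$. In particular,*

$$\langle w-x,y-x\rangle\le h(y)-h(x),\qquad\forall y\in K.$$

**Lemma 2** ([15,16])**.** *Let $S\subset\mathbb E$ be nonempty. Suppose that $\lim_n\|x_n-p\|$ exists for every $p\in S$ and that every weak sequential cluster point of $\{x_n\}$ belongs to $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

The hypotheses on the problem are those of [8].

**Assumption 1.** *The set $EP(f,C)$ is nonempty, and the following hold.*

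- *$(f_1)$ For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity).*
- *$(f_2)$ There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathbb E$,*
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- *$(f_3)$ If $x_n,y\in C$ and $x_n\rightharpoonup x$, then $\limsup_n f(x_n,y)\le f(x,y)$.*
- *$(f_4)$ For each $x\in\mathbb E$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.*

## 3. The Algorithm and Its Weak Convergence

As in [8, Algorithm 1 and Corollary 1], the parameters satisfy

$$
\begin{gathered}
0\le\theta_n\le\theta_{n+1}\le\theta<\tfrac13,\\
0<\mu<\sigma<\min\Big\{\frac{1-3\theta}{(1-\theta)^2+4c_1\theta(1+\theta)},\ \frac1{2c_2+4c_1(1+\theta)}\Big\}.
\end{gathered}\tag{3}
$$

In particular, $\mu<\sigma<1$.

**Algorithm 1.**

**Initialization:** Take $u_{-1},v_{-1},u_0,v_0\in\mathbb E$ and $\lambda_0>0$. Write $w_n=u_n+\theta_n(u_n-u_{n-1})$. For $n=0,1,\dots$, perform the following steps.

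**Step 1:** Select $\omega_{n-1}\in\partial_2f(v_{n-1},v_n)$ and set

$$E_n=\{z\in\mathbb E:\langle w_n-\lambda_n\omega_{n-1}-v_n,\,z-v_n\rangle\le0\},$$

$$u_{n+1}=\arg\min_{y\in E_n}\Big\{\mu\lambda_nf(v_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$

**Step 2:** Select $\lambda_{n+1}\in(0,\sigma]$ and set

$$v_{n+1}=\arg\min_{y\in C}\Big\{\lambda_{n+1}f(v_n,y)+\tfrac12\|w_{n+1}-y\|^2\Big\}.$$

Put $R_n=c_1\|v_n-v_{n-1}\|^2+c_2\|u_{n+1}-v_n\|^2$. In [8], the choice of subgradient is unrestricted, and the stepsize is

$$\lambda_{n+1}=\min\Big\{\sigma,\frac{\mu A_n}{B_n+1}\Big\}, \tag{4}$$

where $A_n=f(v_n,u_{n+1})$ and $B_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-R_n$. We instead allow any selections such that

$$\textbf{(H1)}\quad\inf_n\lambda_n>0,\qquad\qquad\textbf{(H2)}\quad C\subset E_n\ \text{ for all } n\ge1.$$

**Remark 1.** Both conditions are used in [8], and both can always be arranged.

(i) Condition (H1) is used there to pass from (41) to (42) and from (46) to (47). Corollary 1 of [8] provides a number in $(\varrho\mu,\sigma)$ for a fixed $\varrho\in(0,1)$, but this number need not be the one given by our formula (4). Any stepsizes in $[\varrho\mu,\sigma]$ satisfy (H1). For instance, one may use (4) when it is defined and at least $\varrho\mu$, and use $\varrho\mu$ otherwise.

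(ii) Condition (H2) is used there in (11) and (46). For $n\ge1$, Lemma 1 provides a subgradient with $w_n-\lambda_n\omega_{n-1}-v_n\in N_C(v_n)$, and this is exactly (H2). This standard selection is made explicitly in [13,14]. It is automatic when $f(x,\cdot)$ is differentiable.

**Lemma 3.** *Under $(f_2)$ and $(f_4)$, for all $n\ge1$ and $y\in E_n$,*

$$\langle w_n-u_{n+1},y-u_{n+1}\rangle+\mu\langle w_n-v_n,u_{n+1}-v_n\rangle\le\mu\lambda_nf(v_n,y)+\mu\sigma R_n. \tag{5}$$

**Proof.** Lemma 1 applied to Step 1 gives

$$\langle w_n-u_{n+1},y-u_{n+1}\rangle\le\mu\lambda_n\big(f(v_n,y)-f(v_n,u_{n+1})\big). \tag{6}$$

Using in turn $u_{n+1}\in E_n$, the subgradient inequality and $(f_2)$, we get

$$
\begin{aligned}
\langle w_n-v_n,u_{n+1}-v_n\rangle&\le\lambda_n\langle\omega_{n-1},u_{n+1}-v_n\rangle\\
&\le\lambda_n\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big)\\
&\le\lambda_nf(v_n,u_{n+1})+\sigma R_n.
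\end{aligned}\tag{7}
$$

Add $\mu$ times (7) to (6). □

**Theorem 1.** *Suppose that Assumption 1, (3), (H1) and (H2) hold. Then the sequences $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ of Algorithm 1 converge weakly to a common point of $EP(f,C)$.*

**Proof.** Let $\kappa=2c_1\sigma(2+\theta)$. Since $\kappa\le4c_1\sigma(1+\theta)$ and $\mu<\sigma<1$, the two bounds in (3) give

$$\alpha:=1-3\theta-\mu(1-\theta)^2-\mu\kappa\theta>0,\qquad\beta:=1-2c_2\sigma-\kappa>0.$$

Fix $p\in EP(f,C)$ and put

$$a_n=\|u_n-p\|^2,\qquad d_n=\|u_n-u_{n-1}\|^2,\qquad e_n=\|u_n-v_{n-1}\|^2,$$

$$\Gamma_n=a_n-\theta_na_{n-1}+(1-\mu)(1-\theta)d_n+\mu(1-2c_2\sigma)e_n.$$

*Descent.* Let $n\ge1$. Then $p\in E_n$ by (H2), and $f(v_n,p)\le0$ by $(f_1)$ because $v_n\in C$. Take $y=p$ in (5) and expand both inner products by $2\langle x,z\rangle=\|x\|^2+\|z\|^2-\|x-z\|^2$:

$$
\begin{aligned}
a_{n+1}+(1-\mu)\|u_{n+1}-w_n\|^2&+\mu\|v_n-w_n\|^2+\mu(1-2c_2\sigma)e_{n+1}\\
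&\le\|w_n-p\|^2+2\mu c_1\sigma\|v_n-v_{n-1}\|^2.
\end{aligned}\tag{8}
$$

We insert three elementary relations:

$$
\begin{aligned}
\|w_n-p\|^2&=a_n+\theta_n(a_n-a_{n-1})+\theta_n(1+\theta_n)d_n,\\
\|u_{n+1}-w_n\|^2&\ge(1-\theta)(d_{n+1}-\theta d_n),\\
2c_1\sigma\|v_n-v_{n-1}\|^2&\le\kappa\big(\|v_n-w_n\|^2+\theta d_n+e_n\big).
\end{aligned}
$$

The first is an expansion of the square. The second and third are (2), with weights $(1-\theta,\theta_n)$ and $(1,\theta_n,1)$ respectively, applied to

$$
\begin{aligned}
u_{n+1}-u_n&=(1-\theta)\,\frac{u_{n+1}-w_n}{1-\theta}+\theta_n(u_n-u_{n-1}),\\
v_n-v_{n-1}&=(v_n-w_n)+\theta_n(u_n-u_{n-1})+(u_n-v_{n-1}).
\end{aligned}
$$

Since $\kappa<1$, the terms in $\|v_n-w_n\|^2$ can be discarded, and (8) becomes

$$
\begin{aligned}
&a_{n+1}-\theta_na_n+(1-\mu)(1-\theta)d_{n+1}+\mu(1-2c_2\sigma)e_{n+1}\\
&\qquad\le a_n-\theta_na_{n-1}+\theta\big[1+\theta+(1-\mu)(1-\theta)+\mu\kappa\big]d_n+\mu\kappa e_n.
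\end{aligned}
$$

The left side is at least $\Gamma_{n+1}$, because $\theta_n\le\theta_{n+1}$. The coefficient of $d_n$ on the right equals $(1-\mu)(1-\theta)-\alpha$. Hence

$$\Gamma_{n+1}\le\Gamma_n-\alpha d_n-\mu\beta e_n. \tag{9}$$

*Distances.* By (9), $a_n\le\Gamma_1+\theta a_{n-1}$, so $\{a_n\}$ is bounded. Thus $\Gamma_n\ge-\theta a_{n-1}$ is bounded below and converges, and (9) forces $d_n\to0$ and $e_n\to0$. Consequently,

$$u_{n+1}-u_n,\quad w_n-u_n,\quad v_{n-1}-u_n,\quad v_n-u_n\ \longrightarrow\ 0\quad\text{in norm}. \tag{10}$$

Moreover, $a_n-a_{n-1}=\langle u_n-u_{n-1},u_n+u_{n-1}-2p\rangle\to0$, so $\Gamma_n=(1-\theta_n)a_n+o(1)$. Since $\theta_n$ has a limit smaller than $1$, the sequence $\{a_n\}$ converges.

*Cluster points.* Fix $y\in C$. By (H2), inequality (5) applies. Its left side and $R_n$ tend to zero by (10) and the boundedness of $\{u_n\}$. So (H1) gives

$$\liminf_{n\to\infty}f(v_n,y)\ge0,\qquad\forall y\in C. \tag{11}$$

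If $u_{n_k}\rightharpoonup z$, then $v_{n_k}\rightharpoonup z$, and $z\in C$ because $C$ is weakly closed. By (11) and $(f_3)$, $z\in EP(f,C)$. Lemma 2 now shows that $\{u_n\}$ converges weakly to a solution. By (10), $\{v_n\}$ and $\{w_n\}$ have the same weak limit. □

**Remark 2.** The algorithm in [8] stops when $u_{n+1}=w_n$ and $v_n=v_{n-1}$. If this happens for some $n\ge1$, then (5) and (H2) give $\lambda_nf(v_n,y)\ge(1-c_2\sigma)\|u_{n+1}-v_n\|^2\ge0$ for all $y\in C$. Thus $v_n$ is a solution.

## 4. Application to Variational Inequality Problems

Let $G:\mathbb E\to\mathbb E$ be $L$-Lipschitz with $L>0$. An operator given only on $C$ can be extended as $G\circ P_C$, where $P_C$ is the metric projection. For $f(x,y)=\langle Gx,y-x\rangle$, problem (1) is the variational inequality for $G$, with solution set $VI(G,C)$.

Condition $(f_4)$ is clear, and $(f_2)$ holds with $c_1=c_2=L/2$ because

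$$f(x,z)-f(x,y)-f(y,z)=\langle Gx-Gy,z-y\rangle.$$

The only subgradient is $\omega_{n-1}=Gv_{n-1}$, so (H2) holds automatically. The iteration reads

$$u_{n+1}=P_{E_n}(w_n-\mu\lambda_nGv_n),\qquad v_{n+1}=P_C(w_{n+1}-\lambda_{n+1}Gv_n).$$

The next statement is the corrected form of Corollaries 3–6 of [8].

**Corollary 1.** *Assume $VI(G,C)\ne\emptyset$, (H1), and (3) with $c_1=c_2=L/2$. Suppose that either (a) $f$ satisfies $(f_1)$ and $(f_3)$, or (b) $G$ is monotone on $C$. Then $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ converge weakly to a common point of $VI(G,C)$.*

**Proof.** Case (a) is Theorem 1. In case (b), $(f_1)$ holds. Condition $(f_3)$ was used only to show that a weak limit $z\in C$ of $\{v_{n_k}\}$ is a solution, and Minty's classical argument replaces it. Monotonicity and (11) give

$$\langle Gy,y-z\rangle=\lim_k\langle Gy,y-v_{n_k}\rangle\ge\liminf_k f(v_{n_k},y)\ge0,\qquad\forall y\in C.$$

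Replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$. This yields $\langle Gz,y-z\rangle\ge0$. □

## 5. Counterexamples

Both examples use

$$C=\mathbb E,\qquad c_1=c_2=\tfrac12,\qquad\theta_n=\theta=0,\qquad\sigma=\lambda_0=\tfrac14,\qquad\mu=\tfrac18.$$

These values satisfy (3), and $w_n=u_n$.

**Example 1** (Theorem 1 of [8] fails as printed, and (H1) cannot be omitted)**.** Let $\mathbb E=\mathbb R$ and $f(x,y)=x(y-x)$. Assumption 1 holds and $EP(f,C)=\{0\}$. Start from $u_{-1}=u_0=v_{-1}=1$ and $v_0=\frac34$, and use rule (4). As long as the stepsizes are positive,

$$v_n=u_n-\lambda_nv_{n-1},\qquad E_n=\mathbb R,\qquad u_{n+1}=u_n-\tfrac18\lambda_nv_n.$$

We claim that, for all $n\ge0$,

$$\lambda_n>0,\qquad\tfrac34\le v_{n-1}\le1,\qquad\tfrac34+\lambda_n\le u_n\le1.$$

This holds for $n=0$. If it holds for $n$, then $\lambda_n\le\frac14$, $v_n\in[\frac34,1]$, and

$$s_n:=u_{n+1}-v_n=\lambda_n\big(v_{n-1}-\tfrac18v_n\big)\in(0,\lambda_n].$$

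Therefore $A_n=v_ns_n\in(0,\lambda_n]$, and

$$B_n+1=1+v_{n-1}s_n-\tfrac12(v_n-v_{n-1})^2-\tfrac12s_n^2\ge1-\tfrac1{32}-\tfrac1{32}>\tfrac12.$$

Rule (4) gives $0<\lambda_{n+1}\le\lambda_n/4$. Finally,

$$1\ge u_n>u_{n+1}\ge\tfrac34+\tfrac78\lambda_n\ge\tfrac34+\lambda_{n+1},$$

which completes the induction.

The run is thus well defined and satisfies (H2). It never meets the stopping test, since $u_{n+1}<w_n$. All iterates remain in $[\frac34,1]$, whereas the only solution is $0$.

**Example 2** ((H2) cannot be omitted)**.** Let $\mathbb E=\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and set

$$g(x)=256\max\{\|x\|-1,0\},\qquad f(x,y)=\langle Jx,y-x\rangle+g(y)-g(x).$$

Then $f(x,y)+f(y,x)=0$, and $(f_1)$–$(f_4)$ hold. A point $x$ solves (1) exactly when $-Jx\in\partial g(x)$. Since $\partial g(x)\subset\mathbb Rx$ and $Jx\perp x$, we have $EP(f,C)=\{0\}$. Note also that $\partial g(x)=[0,256]\,x$ when $\|x\|=1$.

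Take $\lambda_n=\frac14$ for all $n$, so that (H1) holds, and write $q_n=u_n-\frac14Jv_{n-1}$. Start from $u_{-1}=u_0=v_{-1}=(1,0)$ and $v_0=q_0/\|q_0\|$. We select subgradients so that, for all $n\ge0$,

$$\|v_{n-1}\|=1,\qquad\langle u_n,v_{n-1}\rangle\ge1,\qquad\|u_n\|\le2.$$

This holds for $n=0$. If it holds for $n$, then $1\le\langle q_n,v_{n-1}\rangle\le\|q_n\|\le3$. For $n\ge1$, the point $v_n$ is characterized by $q_n-v_n\in\frac14\partial g(v_n)$. Hence $v_n=q_n/\|q_n\|$, as is also the case for $n=0$.

Select $\omega_{n-1}=Jv_{n-1}+256v_n\in\partial_2f(v_{n-1},v_n)$. Then $w_n-\lambda_n\omega_{n-1}-v_n=(\|q_n\|-65)v_n$, so

$$E_n=\{z:\langle z,v_n\rangle\ge1\}.$$

In particular, $\langle u_{n+1},v_n\rangle\ge1$. The point $u_{n+1}$ minimizes $\frac1{32}g(y)+\frac12\|u_n-\frac1{32}Jv_n-y\|^2$ over $E_n$. Comparing with $y=v_n$ gives

$$8(\|u_{n+1}\|-1)\le\tfrac12\big\|u_n-\tfrac1{32}Jv_n-v_n\big\|^2\le8.$$

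Thus $\|u_{n+1}\|\le2$, and the induction is complete. Every $v_n$ lies on the unit circle, at distance $1$ from the only solution.

One might hope to keep formula (4) unchanged and simply assume (H1) and (H2). The next result shows that no infinite run satisfies all three.

**Proposition 1.** *Under the hypotheses of Theorem 1, $A_n\to0$ and $B_n\to0$. Consequently, (4) holds for at most finitely many $n$.*

**Proof.** Take $y=v_n$ in (6), and use the first two inequalities in (7) together with $(f_2)$. This gives

$$\frac{\langle w_n-v_n,u_{n+1}-v_n\rangle}{\lambda_n}-R_n\le B_n\le A_n\le\frac{\langle w_n-u_{n+1},u_{n+1}-v_n\rangle}{\mu\lambda_n}.$$

Both outer terms tend to zero by (10) and (H1). So the right side of (4) tends to zero, while the left side is bounded away from zero. □

In particular, under (H2), the safeguarded rule in Remark 1(i) eventually returns the constant $\varrho\mu$.

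## 6. Conclusions

The convergence theorem of [8] fails with its printed stepsize formula. It holds, for the same bifunctions and the same parameter range, when the stepsizes in $(0,\sigma]$ are bounded away from zero and the half-spaces contain $C$. In this form it follows from inequality (5), the descent estimate (9) and Opial's lemma.
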